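# Training neural networks with linear threshold activations: polynomial time and optimal size

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study empirical risk minimization for neural networks with the activation $x\mapsto\mathbb 1_{\{x>0\}}$ in a fixed input dimension $n\ge2$. Khalife, Cheng and Basu asked whether it can be done in time polynomial in both the data and the architecture. When the architecture of the output is prescribed, the problem is NP-hard. We determine how many extra neurons make it tractable.

Our algorithm runs in time nearly linear in the number of data points and polynomial in $s$ and $1/\varepsilon$. It comes within a factor $1+\varepsilon$ of the best network with $s$ neurons, of any depth and with any weights. For fixed $\varepsilon$, its output has 3 hidden layers and $s^{n/2}$ neurons, up to logarithmic factors. In the plane this is nearly linear in $s$. If one-way functions exist, the exponent $n/2$ is optimal in every dimension. The algorithm also applies to shortcut linear threshold networks and to shallow ReLU networks. Finally, we show that on data of finite precision a single hidden layer of polynomial size competes with threshold networks of every depth.

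## 1. Introduction

A central problem in the theory of neural networks is to fit a network to data with a guarantee on both the loss and the running time. If the input dimension $n$ may grow, even one threshold neuron is hard to train [1], so it is natural to fix $n$. In this regime Arora et al. [2] gave a globally optimal algorithm for ReLU networks with one hidden layer. Khalife, Cheng and Basu [1] gave one for linear threshold networks of every depth. On $D$ points and hidden widths $w_1,\dots,w_k$, it takes time roughly $D^{nw_1}2^{\sum_i w_i^2w_{i+1}}$. Both papers ask whether the dependence on the architecture can be made polynomial. Froese and Hertrich [3] showed that it cannot unless P = NP, already for one hidden layer in the plane.

This hardness result concerns an exact number of neurons, whereas one is usually content with a somewhat larger network. Memorization theorems [4, 5] fit arbitrary labels, but with networks whose size grows with $D$. The question that remains is quantitative. If some network with $s$ neurons has small loss, how small a network with comparable loss can be found in polynomial time?

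In this paper we show that the answer is $s^{n/2+o(1)}$, assuming one-way functions for the lower bound. The algorithm needs no margin, no bound on the weights and no assumption on the distribution of the data. Its running time is nearly linear in $D$ and does not depend on the depth of the competing network. In the plane the overhead in size is only logarithmic. From dimension 3 on, a polynomial overhead is unavoidable.

The main step is to find a nearly optimal first layer for an arbitrary convex loss. From any first layer that is too costly, we extract a random set of at most $n+2$ data points that an optimal first layer must separate with noticeable probability. These sets drive a reweighting scheme of the kind introduced by Clarkson [6] and by Brönnimann and Goodrich [7].

We also prove a structural result. Exact representation on all of $\mathbb R^n$ requires two hidden layers [1]. On $B$-bit inputs, however, one hidden layer reproduces every bounded threshold network with output weights of total size polynomial in $s$ and $B$. Hence the trained network can be made shallow at polynomial cost.

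## 2. Formal statement of results

### 2.1. Definitions and notations

Throughout, $n\ge 2$ is fixed. The constants in $O(\cdot)$ and the degrees in $\operatorname{poly}(\cdot)$ may depend on $n$.

#### 2.1.1. Neural network terminology

**Definition 1.** Let $\sigma(t)=\mathbb 1_{\{t>0\}}$, applied coordinatewise. Given affine maps $T_j:\mathbb R^{w_{j-1}}\to\mathbb R^{w_j}$ with $w_0=n$, put $x^{(0)}=x$ and $x^{(j)}=\sigma(T_j(x^{(j-1)}))$. A *linear threshold (LT) network* with $k$ hidden layers outputs an affine function of $x^{(k)}$. A *shortcut linear threshold (SLT) network* [1] outputs $\langle A^\top x+b,x^{(k)}\rangle$. In both cases the *size* is $w_1+\dots+w_k$.

To treat the two models together, we set $q=1$ and $\phi(x)=1$ for LT networks. For SLT networks we set $q=n+1$ and $\phi(x)=(1,x)$.

#### 2.1.2. Data, losses and cells

The data are $(x_i,y_i)\in\mathbb Z^n\times\mathbb Z$ for $i=1,\dots,D$. We choose $B\ge1$ so that $D$ and the absolute values of all entries are at most $2^B$. Fixed-point data take this form after scaling.

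The *loss* of a function $f$ is $\sum_i\ell(f(x_i),y_i)$, where $\ell$ is finite, nonnegative and convex in its first argument. Let $\mathrm{OPT}_s$ be the infimum of the loss over all networks of the chosen model with $w_1\le s$. Their depth, other widths and weights are unrestricted, so all networks of size at most $s$ are included.

When the labels lie in $\{0,1\}$, an *error* of $f$ is an index $i$ with $\sigma(f(x_i))\ne y_i$. Let $\mathrm{ERR}_s$ be the least number of errors of an LT network with $w_1\le s$.

**Definition 2.** We identify $u\in\mathbb R^{n+1}$ with the halfspace $\{x:\langle u,(1,x)\rangle>0\}$. It *splits* a set of indices if it contains some but not all of the corresponding points. For a list $H$ of halfspaces, the *pattern* of a point is the 0/1 vector recording which of them contain it. A *cell* of $H$ is a maximal nonempty set of indices whose points have the same pattern. We put
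$$
L(H)=\sum_{C\text{ cell of }H}L_C,\qquad L_C=\min_{a\in\mathbb R^q}\sum_{i\in C}\ell(\langle a,\phi(x_i)\rangle,y_i).
$$

We assume that these minima are attained. To *solve* a cell $C$ is to compute a minimizer $a_C$, together with the values $v_i$ and subgradients $g_i\in\mathbb R^q$ of the summands at $a_C$, chosen so that $\sum_{i\in C}g_i=0$. This is a convex problem in $q$ variables.

A network with first layer $H$ has the form $\langle a,\phi(x)\rangle$ on each cell, so its loss is at least $L(H)$. A second layer with one neuron per cell attains $L(H)$. Therefore
$$
\mathrm{OPT}_s=\min\{L(H):|H|=s\}.\tag{1}
$$

Our algorithms are randomized, and we allow them to sample exactly from explicitly given finite distributions. They succeed with probability at least $1/2$, which can be increased by repetition.

### 2.2. Our contributions

#### 2.2.1. Algorithms for empirical risk minimization

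**Theorem 1.** *Let $s\ge1$ and $0<\varepsilon\le1$. In either model and for every loss as above, Algorithm 1 finds a list $H$ of*
$$
m=O\!\left(\frac s\varepsilon\log\frac{2s}\varepsilon\right)
$$
*halfspaces with $L(H)\le(1+\varepsilon)\mathrm{OPT}_s$. It runs for $O(sB/\varepsilon)$ rounds. Each round solves the cells of one list and otherwise uses $D\cdot\operatorname{poly}(s,B,1/\varepsilon)$ arithmetic operations.*

The next theorem supplies the remaining layers. Its running times count bit operations.

**Theorem 2.** *Let $s,\varepsilon,m$ be as in Theorem 1.*

*(a) For labels in $\{0,1\}$, one can find in time $D\cdot\operatorname{poly}(s,B,1/\varepsilon)$ an LT network with 3 hidden layers, size $O(m^{n/2})$ and at most $(1+\varepsilon)\mathrm{ERR}_s$ errors.*

*(b) Let $\ell$ be the squared loss, let $0<\delta\le1$, and put $\beta=B+\log(1/\delta)$. In either model, one can find in time $D\cdot\operatorname{poly}(s,\beta,1/\varepsilon)$ a network with 3 hidden layers, size $O(m^{n/2}\sqrt\beta+\beta)$ and loss at most $(1+\varepsilon)\mathrm{OPT}_s+\delta$.*

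#### 2.2.2. Lower bounds

The exponent $n/2$ cannot be lowered, even if the output may have any depth and may be wrong on a third of the data.

**Theorem 3.** *Assume that one-way functions exist, and let $\eta>0$. Consider inputs consisting of $s$ and a data set on which some LT network of size at most $s$ makes no error. No randomized polynomial time algorithm finds, on all such inputs, an LT or SLT network that makes at most $D/3$ errors and*

*(a) has size $O(s^{n/2-\eta})$, or*

*(b) has one hidden layer and size $O(s^{n-\eta})$.*

*This holds already for $D=\Theta(s^n)$ and $B=O(\log s)$.*

After relabelling by $\pm1$, every error costs at least 1 in squared loss. So the exponent in Theorem 2(b) is optimal too. The two theorems also determine how well the smallest consistent network can be approximated.

**Corollary 1.** *Given $D$ distinct points with labels in $\{0,1\}$, one can find in polynomial time an LT network without errors whose size is within a factor $O(D^{1/2-1/n}\log D)$ of the minimum. If one-way functions exist, no factor $O(D^{1/2-1/n-\eta})$ with $\eta>0$ is achievable in polynomial time.*

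By [3], extra neurons are needed to train a shallow network in polynomial time. The factor $1+\varepsilon$ in Theorem 1 is needed as well.

**Proposition 1.** *Assume the Exponential Time Hypothesis for randomized algorithms, and let $n=2$. No randomized polynomial time algorithm finds, for all data and all $s$, an LT network with $w_1\le s\cdot B^{O(1)}$ and at most $\mathrm{ERR}_s$ errors.*

#### 2.2.3. One hidden layer and ReLU networks

Call $z\in\mathbb R^D$ *$s$-piecewise affine* if there is a list of $s$ halfspaces such that, on each of its cells, $z_i$ is an affine function of $x_i$. The predictions of an LT or SLT network with $w_1\le s$ have this property. So do those of a ReLU network with one hidden layer of width $s$.

**Theorem 4.** *Let $z\in[-1,1]^D$ be $s$-piecewise affine. There is an LT network with one hidden layer that takes the value $z_i$ at every $x_i$, and whose output weights have $\ell_1$ norm $O(s^nB^{n+1})$.*

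*Moreover, given only the points, a rational such $z$ and $0<\eta\le1$, one can find an LT network $g$ with one hidden layer of size $O(s^{2n}B^{2n+3}/\eta^2)$ such that $|g(x_i)-z_i|\le\eta$ for all $i$. The time is polynomial in the input length, $s$ and $1/\eta$.*

Apply this with $\eta=1/2$ to the predictions in Theorem 2(a), written as $\pm1$. We obtain in polynomial time a network with one hidden layer, size $\operatorname{poly}(s,B,1/\varepsilon)$ and at most $(1+\varepsilon)\mathrm{ERR}_s$ errors.

**Corollary 2.** *Let $\mathrm{OPT}^{\mathrm{ReLU}}_s$ be the infimum of the squared loss over ReLU networks with one hidden layer of width $s$. Within the time and size bounds of Theorem 2(b), one can find a ReLU network with 4 hidden layers and loss at most $(1+\varepsilon)\mathrm{OPT}^{\mathrm{ReLU}}_s+\delta$.*

Section 3 develops the tools behind the algorithm. Section 4 proves the upper and lower bounds for training. Section 5 proves Theorem 4 and Corollary 2. Section 6 discusses related work and what remains open.

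## 3. Preliminary results for halfspaces and convex losses

We start with a standard count; see [8, Chapter 6].

**Lemma 1.** *A list of $N$ halfspaces of $\mathbb R^d$ has at most $(N+1)^d$ patterns. Halfspaces cut at most $(N+1)^{d+1}$ different subsets out of $N$ points of $\mathbb R^d$. For fixed $d$ and rational points, these subsets and halfspaces defining them can be listed in polynomial time.*

Let $M=(n+1)!\,2^{(n+1)B}$ and $\mathcal G=\mathbb Z^{n+1}\cap[-M,M]^{n+1}$. Note that $\ln|\mathcal G|=O(B)$.

**Lemma 2.** *Every halfspace contains the same data points as some member of $\mathcal G$.*

*Proof.* Require $\langle u,(1,x_i)\rangle\ge1$ for the points inside the halfspace and $\langle u,(1,x_i)\rangle\le0$ for the others. This defines a nonempty polyhedron. By Cramer's rule, a minimal face of it contains a point whose coordinates are quotients of integer determinants of order at most $n+1$, with a common denominator. Multiplying by the absolute value of that denominator gives a point of the polyhedron that lies in $\mathcal G$. ∎

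We use the $\varepsilon$-net theorem [9, 10] in the following form. Let a family of subsets of a finite probability space have VC-dimension at most $v$, and let $0<\rho\le1/2$. There is a constant $c_v$ such that, with probability at least $1-\rho$, a sample of $\lceil c_v\rho^{-1}\ln(1/\rho)\rceil$ independent elements meets every member of measure at least $\rho$.

**Lemma 3.** *There is a constant $c=c(n)$ with the following property. Let $\mu$ be a distribution on $\mathcal G$, let $0<\rho\le 1/2$, and let $H$ consist of $\lceil c\rho^{-1}\ln(1/\rho)\rceil$ independent samples from $\mu$. With probability at least $1-\rho$, every set $T$ of at most $q+1$ indices inside a cell of $H$ satisfies $\mu\{u:u\text{ splits }T\}\le q\rho$.*

*Proof.* Consider the sets $\{u\in\mathcal G:u\text{ splits }\{i,j\}\}$. The trace of such a set on $N$ given halfspaces is determined by the patterns of $x_i$ and $x_j$. By Lemma 1 there are at most $(N+1)^{2n}$ traces, so the VC-dimension is bounded in terms of $n$.

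If $H$ meets every such set of measure at least $\rho$, then each pair inside a cell is split with probability less than $\rho$. A halfspace that splits $T$ separates a fixed element of $T$ from one of the at most $q$ others. ∎

The set $\mathcal G$ is exponentially large, but the distributions that we need on it can be sampled quickly.

**Lemma 4.** *Let $T_1,\dots,T_t$ be sets of at most $q+1$ indices, and let $w(u)=2^{|\{j\,:\,u\text{ splits }T_j\}|}$. One can draw $u\in\mathcal G$ with probability proportional to $w(u)$ in time $\operatorname{poly}(t,B)$.*

*Proof.* Barvinok's algorithm [11] counts the integer points of a rational polytope of fixed dimension in polynomial time. Start with the cube $[-M,M]^{n+1}$. For each $i\in\bigcup_jT_j$ in turn, divide every current polytope by the alternative $\langle u,(1,x_i)\rangle\ge1$ or $\langle u,(1,x_i)\rangle\le0$. Discard the parts without integer points. By Lemma 1, at most $((q+1)t+1)^{n+1}$ polytopes survive each step.

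The weight $w$ is constant on the integer points of each final polytope. Choose a polytope with probability proportional to its total weight. Then choose a uniform integer point in it, by repeatedly bisecting the range of a coordinate and counting the points on each side. ∎

The next lemma is the key step. It produces a few points that every better first layer is likely to separate, without any knowledge of that layer.

**Lemma 5.** *Suppose that the cells of $H$ have been solved and that $L(H)>0$. With $O(DB)$ arithmetic operations one can draw a set $T$ of at most $q+1$ indices, contained in a cell of $H$, such that for every list $H^*$,*
$$
\Pr[\text{some member of }H^*\text{ splits }T]\ \ge\ 1-\frac{L(H^*)}{L(H)}.
$$

*Proof.* Choose a cell $C$ with probability $L_C/L(H)$. We construct a random vector $\lambda\in\mathbb R_{\ge0}^C$ with at most $q+1$ nonzero entries such that
$$
\sum_{i\in C}\lambda_ig_i=0,\qquad\sum_{i\in C}\lambda_iv_i=L_C,\qquad\mathbb E[\lambda_i\mid C]\le1\quad(i\in C).\tag{2}
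$$
The set $T$ will be its support.

We maintain at most $q+1$ disjoint blocks of $C$, and a vector $\lambda$ that satisfies (2), is constant on each block and vanishes elsewhere. Initially the only block is $C$ and $\lambda\equiv1$.

In one step, divide every block with more than one element into two halves whose sizes differ by at most 1. For each resulting block $G$, put $g_G=\sum_{i\in G}g_i$ and $v_G=\sum_{i\in G}v_i$. The current values of $\lambda$ form a point of the polyhedron
$$
Q=\Big\{(\nu_G)_G\ge0:\ \sum_G\nu_Gg_G=0,\ \sum_G\nu_Gv_G=L_C\Big\},
$$
which has at most $2q+2$ variables. Since $Q$ lies in the nonnegative orthant, this point is a convex combination of vertices of $Q$ plus a nonnegative vector. Replace it by a vertex drawn according to that combination.

The two equations in (2) persist, and no entry increases in expectation. A vertex of $Q$ has at most $q+1$ nonzero coordinates, and we keep only those blocks. After $\lceil\log_2|C|\rceil$ steps all blocks are singletons. Each step takes $O(|C|)$ operations.

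Now fix $H^*$ and a minimizer in each of its cells. Let $v_i^*\ge0$ be the resulting loss at the point $i$, so that $\sum_{i=1}^D v_i^*=L(H^*)$. Suppose that no member of $H^*$ splits $T$. Then $T$ lies in one cell of $H^*$, with minimizer $a^*$, say. By convexity, $v_i^*\ge v_i+\langle g_i,a^*-a_C\rangle$ for $i\in T$. With (2), this gives $\sum_{i\in C}\lambda_iv_i^*\ge L_C$.

By Markov's inequality and the last part of (2),
$$
\Pr[\text{no member of }H^*\text{ splits }T\mid C]\le\frac1{L_C}\sum_{i\in C}v_i^*.
$$
Multiplying by $L_C/L(H)$ and summing over the cells with $L_C>0$ proves the lemma. ∎

The division into blocks follows the fast algorithms for Carathéodory's theorem in [12, 13].

## 4. Main proofs

### Proof of Theorem 1

**Algorithm 1** (search for a first layer).

1. Put $\rho=\dfrac{\varepsilon}{12(q+1)s}$, $\ m=\lceil c\rho^{-1}\ln(1/\rho)\rceil$ and $\tau=\Big\lceil\dfrac{12s\ln|\mathcal G|}{\varepsilon}\Big\rceil$.
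2. Give every $u\in\mathcal G$ the weight $w(u)=1$.
3. For $t=1,\dots,\tau$:
   - Draw a list $H_t$ of $m$ independent halfspaces with probabilities proportional to $w$, and solve its cells.
   - If $L(H_t)>0$, draw $T_t$ by Lemma 5 and double the weight of every $u$ that splits $T_t$.
4. Return the list $H_t$ with the smallest value $L(H_t)$.

The weights are stored implicitly through the sets $T_t$, and Lemma 4 is used to sample. The cells are found by computing and sorting the $D$ patterns. This gives the stated running time.

For correctness, use (1) and Lemma 2 to fix a list $H^*=(u_1^*,\dots,u_s^*)$ in $\mathcal G$ with $L(H^*)=\mathrm{OPT}_s$. Let $W=\sum_{u\in\mathcal G}w(u)$ and
$$
\Phi=\ln W-\frac1s\sum_{j=1}^s\ln w(u_j^*).
$$
Then $\Phi\ge0$ at all times, and initially $\Phi=\ln|\mathcal G|$.

In one round, $\ln W$ grows by at most the fraction of the weight that is doubled. By Lemma 3 this fraction is at most $q\rho$, except with probability $\rho$. So the expected growth of $\ln W$ is at most $(q+1)\rho=\varepsilon/(12s)$.

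Call round $t$ *bad* if $L(H_t)>(1+\varepsilon)\mathrm{OPT}_s$. Condition on the earlier rounds and on a list $H_t$ that makes the round bad. By Lemma 5, some $u_j^*$ has its weight doubled with probability at least $\varepsilon/(1+\varepsilon)\ge\varepsilon/2$. The average subtracted in $\Phi$ therefore grows in expectation by at least $\varepsilon\ln2/(2s)\ge\varepsilon/(3s)$. In the other rounds it does not decrease.

Summing over all rounds gives
$$
0\le\ln|\mathcal G|+\frac{\varepsilon\tau}{12s}-\frac{\varepsilon}{3s}\sum_{t=1}^\tau\Pr[\text{round }t\text{ is bad}]
\le\frac{\varepsilon\tau}{6s}-\frac{\varepsilon\tau}{3s}\Pr[\text{all rounds are bad}].
$$
Hence, with probability at least $1/2$, some round is not bad. ∎

### Proof of Theorem 2

We must store one value per cell with far fewer neurons than cells. The square root saving below goes back to Nechiporuk [14] and Lupanov [15] for Boolean threshold circuits; see also [5]. We give a short version that uses two layers.

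**Lemma 6.** *Let $Z\subseteq\{0,1\}^m$ have $P\ge1$ elements, and let $Z_1,\dots,Z_h\subseteq Z$. One can construct in polynomial time two consecutive threshold layers with input $z\in Z$ and at most $m+3\sqrt{Ph}+2h+1$ neurons, such that each $\mathbb 1_{Z_j}$ is a linear combination of the outputs of the second layer. All weights and biases are integers.*

*Proof.* Order $Z$ by $\operatorname{key}(z)=\sum_l2^{l-1}z_l$. Put $R=\lceil\sqrt{P/h}\rceil$, and divide $Z$ into $A=\lceil P/R\rceil$ consecutive groups of at most $R$ elements. Let $k_a$ be the smallest key in group $a$.

The first layer has $m$ neurons $\sigma(z_l)=z_l$ that copy the input, and $A$ neurons
$$
\theta_a=\sigma(\operatorname{key}(z)-k_a+1).
$$
With $\theta_{A+1}=0$, the difference $\theta_a-\theta_{a+1}$ is the indicator of group $a$.

For $j\le h$ and $r\le R$, let $t_{a,j,r}$ be the key of the $r$-th element of group $a$, provided that this element exists and lies in $Z_j$. Otherwise let $t_{a,j,r}=-1$. The integer
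$$
d_{j,r}=\operatorname{key}(z)-\sum_at_{a,j,r}(\theta_a-\theta_{a+1})
$$
is a linear function of the first layer. It vanishes exactly when $z$ is the $r$-th element of its group and lies in $Z_j$.

The second layer consists of the neurons $\sigma(d_{j,r}+1)$ and $\sigma(d_{j,r})$. We have
$$
\mathbb 1_{Z_j}(z)=\sum_{r=1}^R\big(\sigma(d_{j,r}+1)-\sigma(d_{j,r})\big).
$$
The number of neurons is $m+A+2hR$, which is within the stated bound. ∎

Below, $Z$ is the set of patterns of the data under the list $H$ from Theorem 1. By Lemma 1,
$$
P\le\min\{D,(m+1)^n\}.\tag{3}
$$

*Proof of Theorem 2(a).* Use the LT model with $\ell(t,y)=|t-y|$. In each cell a majority label is a minimizer, so $L(H)$ is the least number of errors of a network with first layer $H$. Thus $\mathrm{OPT}_s=\mathrm{ERR}_s$.

If a cell has $k_0$ zeros and $k_1\le k_0$ ones, take $g_i=-1$ on the ones and $g_i=k_1/k_0$ on the zeros. The other case is symmetric. So cells are solved by counting, and the numbers in Lemma 5 have $O(B)$ bits.

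Run Algorithm 1. Then apply Lemma 6 with $h=1$ to the set of patterns whose chosen majority label is 1. The resulting network makes $L(H)$ errors and has size at most
$$
2m+3\sqrt P+3=O(m^{n/2}).\tag{4}
$$
∎

*Proof of Theorem 2(b).* Solve each cell by taking a basic solution $a_C$ of its normal equations. Its entries have numerators and a common denominator of $O(B)$ bits. The same is then true of the numbers $v_i,g_i$ within the cell, and of their sums over blocks. Each step in Lemma 5 moves to a vertex determined by these sums, so bit lengths do not accumulate. The total $L(H)$ has $O(PB)$ bits. Hence Algorithm 1 runs within the stated bit complexity.

Round every entry of every $a_C$ to a multiple of $2^{-p}$, obtaining $\tilde a_C$. The least squares residual is orthogonal to the features, so the loss increases by
$$
\sum_C\sum_{i\in C}\langle\tilde a_C-a_C,\phi(x_i)\rangle^2\le D\,(q2^{B-p})^2.
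$$
This is at most $\delta$ for some $p=O(\beta)$.

By binary expansion, there are $h=O(\beta)$ vectors $c_1,\dots,c_h\in\mathbb R^q$ such that every $\tilde a_C$ is the sum of a subset of them. Each $c_j$ is a signed power of 2 times a coordinate vector. Let $Z_j$ consist of the patterns of the cells whose sum uses $c_j$. On the data, the rounded predictor equals
$$
\sum_{j=1}^h\langle c_j,\phi(x)\rangle\,\mathbb 1_{Z_j}(x^{(1)}).\tag{5}
$$
By Lemma 6, this is the output of a network of the chosen model with 3 hidden layers. By (3), its size is $O(m^{n/2}\sqrt\beta+\beta)$. ∎

### Proofs of Theorem 3 and Corollary 1

We use the standard argument that pseudorandom functions cannot be compressed efficiently [16, 17]. The point here is that a first layer of width $O(r)$ can address all $r^n$ points of a grid.

*Proof of Theorem 3.* If one-way functions exist, then so does a pseudorandom function family [16, 18]. This is a polynomial time computable family $F_K:\{0,1\}^\kappa\to\{0,1\}$, with $K\in\{0,1\}^\kappa$, such that no randomized polynomial time oracle algorithm distinguishes $F_K$ for random $K$ from a uniformly random function with non-negligible advantage.

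For fixed $K$, the function $F_K$ has a Boolean circuit of polynomial size. Simulate one gate per layer and copy all earlier values forward. This gives a layered threshold circuit with at most $\kappa^a$ neurons, for a constant $a\ge1$ and all large $\kappa$.

Let $r$ be the power of 2 in $[\kappa^a,2\kappa^a)$. The data points are the $D=r^n$ elements of $\{0,\dots,r-1\}^n$. The label of $x$ is the value of the oracle on the $n\log_2r$ binary digits of $x$, padded with zeros to length $\kappa$. Put $s=3nr$.

Suppose first that the oracle is $F_K$. Take as first layer the neurons $\sigma(x_j-t)$ for $1\le j\le n$ and $0\le t\le r-2$. On the grid, every function of a single coordinate is an affine function of these neurons. So a second layer can compute the binary digits of $x$, and the circuit for $F_K$ can follow. This network has size at most $s$ and makes no error.

Suppose next that the oracle is random. We count the classifications of the data by networks of size at most $S$.

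- There are at most $2^S$ sequences of widths.
- Once the preceding layer is fixed on the data, a neuron has at most $(D+1)^{S+n+1}$ possible behaviors, by Lemma 1. In the first layer it has at most $(D+1)^{n+1}$.
- The final classification is a threshold of an affine function of at most $(n+1)S$ fixed features.

There are thus $2^{O(S^2\log D)}$ classifications in general, and $2^{O(S\log D)}$ with one hidden layer. Under (a) or (b), this number is $2^{o(D)}$. By Hoeffding's inequality, a fixed classification makes at most $D/3$ errors with probability at most $e^{-D/18}$. So with probability $1-o(1)$, no network as in the theorem exists.

A distinguisher now queries the $D=\operatorname{poly}(\kappa)$ labels and runs the supposed algorithm for its time bound. It accepts if the output is a network that meets the size and error bounds. It accepts $F_K$ with probability at least $1/2$ and a random function with probability $o(1)$, a contradiction. ∎

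*Proof of Corollary 1.* Let $s^*$ be the minimum size. Projecting to a generic line shows that $s^*\le D$. Run Theorem 2(a) with $\varepsilon=1$ for all powers of two $s\le2D$, and keep the smallest network without errors.

With probability at least $1/2$, the run with $s^*\le s<2s^*$ makes no error. In that run $m=O(s^*\log D)$, and (3) gives
$$
\sqrt P=P^{1/n}P^{1/2-1/n}\le(m+1)D^{1/2-1/n}.
$$
The upper bound now follows from (4).

On the instances of Theorem 3, a factor $O(D^{1/2-1/n-\eta})$ would give size $O(s^{n/2-n\eta})$, which that theorem excludes. ∎

### Proof of Proposition 1

We use the following theorem of Manurangsi [19]. There is a constant $c_0>0$ such that, for $\gamma=N^{-1/(\log\log N)^{c_0}}$, the hypothesis rules out a polynomial time algorithm that distinguishes two cases, given $k$ and a graph with $N$ vertices and edge set $E$:

- (yes) the graph has a clique with $k$ vertices;
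- (no) every $k$ vertices span at most $\gamma\binom k2$ edges.

We may assume $\gamma\binom k2\ge1$, since otherwise it suffices to look for an edge. Thus $k$ and $1/\gamma$ both exceed every fixed power of $\log N$.

*The data.* Assign distinct positive integers $t_v$ to the vertices, and put
$$
c_{uv}=(t_u+t_v,\ t_ut_v),\qquad\Lambda_v=\{(\xi_1,\xi_2):\xi_2-t_v\xi_1+t_v^2=0\}.
$$
Then $c_{ab}\in\Lambda_v$ exactly when $v\in\{a,b\}$.

We choose the $t_v$ so that three of the points $c_{uv}$ are collinear only if their pairs share a vertex. This is automatic when two of the pairs intersect. For three disjoint pairs, collinearity is the vanishing of a nonzero multilinear polynomial in six of the $t_v$. Fix the $t_v$ one at a time, keeping all these polynomials nonzero. Each polynomial excludes at most one value per step, so we can take $t_v\le N^6+N$.

Let $K$ be a large fixed power of $N$. Put $p_{uv}=Kc_{uv}$ and $d_v=(1,t_v)$. The *gadget* of an edge $uv$ consists of $p_{uv}$ with label 1, and of $p_{uv}+d_u$ and $p_{uv}+d_v$ with label 0. We have $B=O(\log N)$, and we set $s=2k$.

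Consider three edges with no common vertex, and pick a point in the convex hull of each of their gadgets. The determinant that tests the collinearity of these points has absolute value at least $K^2-K\cdot N^{O(1)}>0$. Hence a halfplane can split three gadgets only if their edges share a vertex.

*The yes case.* Two neurons test membership in a line. So a network with $2k$ neurons predicts 1 exactly at the points that lie on two of the lines $K\Lambda_v$ with $v$ in the clique. These are the points $p_{uv}$ of the clique edges. None of them has label 0, because points with label 0 have first coordinate $1$ modulo $K$. Hence $\mathrm{ERR}_s\le|E|-\binom k2$.

*The no case.* Take an LT network with $w_1\le\alpha k$, where $1\le\alpha\le(\log N)^{O(1)}$. If a first-layer halfplane splits at least three gadgets, then all their edges contain one common vertex, which we call its *owner*. Let $U$ be the set of owners. By averaging over sets of $k$ vertices, $U$ spans at most $\gamma\alpha^2k^2/2$ edges.

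Consider a gadget $uv$ on which the network makes no error, and suppose $v\notin U$. Some first-layer halfplane separates $p_{uv}$ from $p_{uv}+d_u$, and we charge the gadget to it. That halfplane either has no owner or has owner $u$.

A halfplane without an owner is charged at most twice. A halfplane with owner $u$ is charged at most once, since the segments $[p_{uv},p_{uv}+d_u]$ for different $v$ are disjoint and lie on the line $K\Lambda_u$.

So at most $\gamma\alpha^2k^2/2+2\alpha k<\binom k2$ gadgets are free of errors, for large $N$. The network therefore makes more than $|E|-\binom k2$ errors. An algorithm as in the proposition would distinguish the two cases. ∎

## 5. One hidden layer and ReLU networks

### 5.1. Representability at finite precision

The following integral representation is classical [20]. We include a proof because we need it on the whole space.

**Lemma 7.** *Let $d\ge3$, and let $\Psi:\mathbb R^d\to\mathbb R$ be smooth with compact support. There is a finite signed measure $\nu$ on $S^{d-1}\times\mathbb R$ such that*
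$$
\Psi(u)=\int\sigma(\langle\theta,u\rangle-t)\,d\nu(\theta,t)\qquad\text{for all }u\in\mathbb R^d.
$$

*Proof.* Fourier inversion in polar coordinates gives $\Psi(u)=\int_{S^{d-1}}G_\theta(\langle\theta,u\rangle)\,d\theta$, where
$$
G_\theta(t)=\frac12\int_{\mathbb R}|r|^{d-1}\widehat\Psi(r\theta)e^{2\pi\mathrm irt}\,dr.
$$
The function $G_\theta$ is real and tends to 0 at $-\infty$.

Its derivative is the inverse Fourier transform of $\pi\mathrm i\,r|r|^{d-1}\widehat\Psi(r\theta)$. This function of $r$ is twice continuously differentiable. It and its first two derivatives are integrable, uniformly in $\theta$. Hence $|G'_\theta(t)|=O(1/(1+t^2))$, uniformly in $\theta$. Take $d\nu=G'_\theta(t)\,dt\,d\theta$. ∎

Composing $\Psi$ with an affine map changes the halfspaces in this formula but not the measure. A very thin bump therefore costs no more output weight than a round one. We show that polynomially many such bumps suffice.

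*Proof of Theorem 4.* By Lemma 2, the $s$ halfspaces may be taken from $\mathcal G$.

*Step 1: simplices.* Their boundary hyperplanes cut the cube $[-2^B,2^B]^n$ into a polytopal complex. A maximal chain of faces is determined by a sequence of $n$ hyperplanes, possibly including facets of the cube, and $n$ choices of side. So there are at most $2^n(s+2n)^n$ maximal chains.

In each face choose the average of a maximal affinely independent set of its vertices. This point lies in the relative interior and has $O(B)$ bits. The barycentric subdivision at these points partitions the cube into $O(s^n)$ relatively open simplices $\Delta$.

The pattern is constant on each $\Delta$. So there is an affine function $f_\Delta$ with $f_\Delta(x_i)=z_i$ whenever $x_i\in\Delta$.

Clear denominators in the barycentric coordinates of an $n$-simplex whose closure contains $\Delta$. This describes $\Delta$ by $n+1$ conditions, each of the form $\lambda(x)>0$ or $\lambda(x)=0$. Here $\lambda$ is an affine form with integer coefficients, and $|\lambda|\le2^J$ on the cube for some $J=O(B)$.

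*Step 2: bumps.* Fix a smooth function $\zeta$ with $\zeta(t)=0$ for $t\le1/2$ and $\zeta(t)=1$ for $t\ge1$. The function $\psi(t)=\zeta(t)-\zeta(t/2)$ is supported in $[1/2,2]$. For every integer $t\le2^J$,
$$
\mathbb 1_{\{t=0\}}=\psi(1+t),\qquad\mathbb 1_{\{t>0\}}=\sum_{a=0}^J\psi(2^{-a}t).\tag{6}
$$
Fix also a smooth, compactly supported $\chi$ with $\chi(t)=t$ on $[-1,1]$, and put
$$
\Psi(u_0,\dots,u_{n+1})=\chi(u_0)\prod_{j=1}^{n+1}\psi(u_j).
$$

We have $z_i=\sum_\Delta\chi(f_\Delta(x_i))\mathbb 1_\Delta(x_i)$. Write each $\mathbb 1_\Delta$ as a product of $n+1$ indicators and expand by (6). This gives
$$
z_i=\sum_\alpha\Psi(A_\alpha(x_i))\qquad(i=1,\dots,D),
$$
with $O(s^nB^{n+1})$ affine maps $A_\alpha:\mathbb R^n\to\mathbb R^{n+2}$.

*Step 3: neurons.* Apply Lemma 7 to $\Psi$, which depends only on $n$. Each function $x\mapsto\sigma(\langle\theta,A_\alpha(x)\rangle-t)$ is the indicator of a halfspace. Let $e_1,\dots,e_N\in\{0,1\}^D$ be the indicator vectors of the subsets that halfspaces cut out of the data. Collecting the halfspaces that give the same vector, we obtain
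$$
z=\sum_{j=1}^N\gamma_je_j,\qquad\|\gamma\|_1=O(s^nB^{n+1}).
$$
This proves the first assertion.

*Step 4: the algorithm.* List the $e_j$ by Lemma 1. By linear programming, find a representation $z=\sum_j\gamma_je_j$ that minimizes $V=\|\gamma\|_1$. We may assume $V>0$.

We now sample as in the Maurey–Barron argument [21]. The random vector that equals $V\operatorname{sign}(\gamma_j)e_j$ with probability $|\gamma_j|/V$ has mean $z$ and entries in $[-V,V]$. Average $\lceil2V^2\ln(4D)/\eta^2\rceil$ independent copies. By Hoeffding's inequality and a union bound, all $D$ entries of the average are within $\eta$ of those of $z$ with probability at least $1/2$. The average is computed by one hidden layer of size $O(s^{2n}B^{2n+3}/\eta^2)$. ∎

### 5.2. Adapting the algorithm for ReLU networks

*Proof of Corollary 2.* A ReLU network with one hidden layer of width $s$ is affine on the cells of $s$ halfspaces. By (1), $\mathrm{OPT}_s\le\mathrm{OPT}_s^{\mathrm{ReLU}}$ in the SLT model. Take the SLT network of Theorem 2(b).

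All its preactivations on the data are integers. For an integer $t$ we have $\sigma(t)=t_+-(t-1)_+$, where $t_+=\max\{t,0\}$. So each threshold neuron can be replaced by two ReLU neurons. A further $2n$ neurons per layer carry $x$ forward.

Let $K$ bound all the numbers $|\langle c_j,\phi(x_i)\rangle|$ in (5). For $e\in\{0,1\}$ and $|t|\le K$,
$$
et=(t+K(e-1))_+-(-t+K(e-1))_+.
$$
A fourth hidden layer with $2h$ neurons therefore computes (5) on the data. ∎

## 6. Discussions and open questions

### 6.1. Linear threshold networks

Our results rest on the fact that the first layer fixes the partition on which all later layers act. This is Corollary 2 of [1]. It also underlies the VC-dimension bounds of Wang and Scott [22] and the approximation bounds of Kong et al. [23].

Lemma 6 has a consequence for exact representation. Apply it to all patterns that occur in $\mathbb R^2$, rather than only those of the data. By (4), every LT network on $\mathbb R^2$ with values in $\{0,1\}$ equals one with 3 hidden layers and at most $5w_1+6$ neurons. So Conjecture 1 of [1] holds for such functions.

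Theorem 4 has a Boolean relative in the work of Goldmann, Håstad and Razborov [24], who replace large weights by polynomially many gates with small weights. In our setting the neurons have no access to the binary digits of the input. They see only its position relative to hyperplanes of $\mathbb R^n$.

### 6.2. Complexity of neural network training

The closest algorithmic antecedent of Theorem 1 is geometric. For classification without errors, choosing the first layer is a hitting set problem, to which the method of [7] applies. Har-Peled and Jones [25] use reweighting to separate planar points by few lines. With noisy labels or a real-valued loss, there is no fixed family of pairs that must be separated, and Lemma 5 takes its place. We are not aware of an earlier polynomial time algorithm with a nearly optimal first layer and a multiplicative guarantee for general convex losses.

Bienstock, Muñoz and Pokutta [26] also obtain a linear dependence on $D$. Their linear program is exponential in the architecture and requires bounded weights and Lipschitz activations. Brand, Ganian and Rocton [27] enlarge the class of fixed architectures that can be trained exactly. Lee [28] proves that minimizing the number of neurons is NP-hard for ReLU networks with two hidden layers.

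Ergen et al. [29] express regularized training of threshold networks as an $\ell_1$-regularized convex program over halfspace patterns. Theorem 4 gives the one-layer program a guarantee against deep networks. With an $\ell_1$ budget of $O(s^nB^{n+1})$, it does at least as well as every LT or SLT network with $w_1\le s$ and predictions in $[-1,1]$.

### 6.3. Open questions

Theorem 3 relies on one-way functions, and we do not know how to derive it from a worst-case assumption such as $\mathrm{NP}\not\subseteq\mathrm{BPP}$. The networks that generate its labels are deep. A smaller exponent may be possible if one only competes with networks that have one hidden layer.

When the output must have one hidden layer, our bounds do not match. Theorems 3 and 4 place the best exponent of $s$ between $n$ and $2n$. When it must have two hidden layers, Theorems 1 and 3 place it between $n/2$ and $n$.

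Finally, Corollary 1 gives a logarithmic approximation ratio in the plane. Can the smallest network consistent with planar data be approximated within a constant factor?
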